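\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}[defi]{Assumption}
\newtheorem{exam}[defi]{Example}
\newtheorem{rem}[defi]{Remark}
\newtheorem{propo}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Concentration robust Metropolis--Hastings algorithms\\ for analytic posteriors at optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
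\maketitle

\begin{abstract}
We determine how much work per step a Markov chain needs in order to keep its spectral gap while the target $\pi_n\propto e^{-nU}\pi_0$ concentrates. For real analytic potentials the answer is of order $\log\log n$. We construct a single Metropolis--Hastings algorithm which sees $U$ only through point evaluations, takes $O(\log\log n)$ operations per step on average, and is uniformly ergodic at a rate independent of $n$ for every analytic $U$ with bounded sublevel sets. The set of minimizers may be curved, disconnected or singular. The proposals come from a resolution of singularities whose charts can be evaluated by Newton's method. Conversely, for almost every member of a family of analytic potentials minimized along a smooth hypersurface, a non-deteriorating spectral gap requires on the order of $\log\log n$ evaluations per step, even with derivatives of any fixed order. In particular, a bounded number of local Hessians per step does not suffice.
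\end{abstract}

\noindent{\bf Classification. Primary: 65C40; Secondary: 60J22, 65Y20, 32S45.}

\section{Introduction}

Precise data make a posterior distribution informative, and at the same time hard to sample. The usual model for this effect is the sequence of probability measures
\begin{equation}\label{eq:post}
\pi_n(\dd x):=\frac1{Z_n}e^{-nU(x)}\,\pi_0(\dd x),\qquad Z_n:=\int_{\R^d}e^{-nU(x)}\,\pi_0(\dd x),
\end{equation}
with prior $\pi_0$, potential $U$ and noise precision $n$. As $n$ grows, the mass gathers near the minimizers of $U$. A Metropolis--Hastings (MH) algorithm with isotropic proposals must then shrink its steps or reject most of them \cite{Beskos}.

Rudolf and Sprungk \cite{RS} call a family of $\pi_n$-reversible kernels \emph{concentration robust} if its efficiency does not decay with $n$. The strongest of their notions asks for a spectral gap bounded away from zero. For proposals built from the Hessian at the mode they prove this for Gaussian targets. For non-Gaussian targets concentrating at a point or along a linear manifold they obtain robust acceptance rates and jump distances. They leave nonlinear manifolds open and expect that local Hessians will be needed there.

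The analysis has since been extended to several isolated modes \cite{Egea} and to modes on the boundary \cite{Wang}. For smooth curved manifolds, Au, Graham and Thiery \cite{Au} give numerical evidence that a constrained Hamiltonian sampler is robust. Each of its steps contains Newton projections as in \cite{Zappa}. However, in non-identifiable models the minimizers often do not form a manifold at all. Watanabe \cite{Watanabe} describes such singular posteriors by resolution of singularities. This description has been used to compute acceptance rates of the random walk algorithm \cite{Nagata} and to design variational approximations \cite{BPP,Wei}, but the resolution map is regarded as intractable \cite{Wei}. We are not aware of a published sampler with a provably robust spectral gap for general singular posteriors.

A statement about spectral gaps alone says little, since drawing independent samples from $\pi_n$ has gap one. We therefore ask for which potentials robustness can be achieved from evaluations of $U$, and what one step must then cost.

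\medskip
\textbf{Contributions~}
We answer both questions for real analytic potentials in fixed dimension.
\begin{enumerate}
\item[\textbf{1.}] \textbf{Robustness result} (Theorem~\ref{theo:main}): There is one derivative-free MH algorithm, with expected cost $O(\log\log n)$ per step, whose kernels satisfy
\[
K_n(x,\cdot)\ge c\,\pi_n\qquad\text{for all $n\ge3$ and all states $x$,}
\]
with $c=c(U,\pi_0)>0$, for every analytic $U$ whose near-minimizers form a bounded set. Nothing is assumed about the Hessian or the shape of the set of minimizers. The result also holds for inverse problems whose data vary with the noise level.
\item[\textbf{2.}] \textbf{Optimality result} (Theorem~\ref{theo:lower}): Let $d\ge2$. For almost every potential in an explicit analytic family, a $\pi_n$-invariant Markov chain making on average $\bar N_n$ evaluations per step has spectral gap $O((1+\bar N_n)/\log\log n)$ along $n=2^k$. The chain may use derivatives of any fixed order, unlimited computation, and $(\log n)^{1-\vartheta}$ offline evaluations, $\vartheta>0$. If all evaluation counts are bounded, the gap decays polynomially in $n$.
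\end{enumerate}

The first result rests on the observation that $U$ can be resolved using only functions which are computable to accuracy $\varepsilon$ from $O(\log\log(1/\varepsilon))$ values of $U$ by a program with rational constants. There are countably many such programs, so the algorithm can pick one at random.

Several ingredients are borrowed. The resolution follows the algorithm of Bierstone and Milman \cite{BM} in the variant of \cite{RSW}. We give a full proof because those results allow arbitrary real constants, which a finite program cannot contain. Pushing a simple distribution through a resolution map is the idea of \cite{BPP,Wei}, and transport maps were used as MH proposals in \cite{Parno,Gabrie}. Our shears are the additive coupling layers of \cite{NICE}, and the mixture over programs is a form of Levin's universal search \cite{Levin}. The second result adapts the reasoning behind lower bounds for univariate zero finding \cite{BWW,NRW}. A doubly logarithmic complexity, in the condition number, also occurs for univariate strongly log-concave targets \cite{Chewi}.

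\medskip
\textbf{Implications and Limitations~}
The robust spectral gap of \cite{RS} is attainable on nonlinear manifolds, but in general not with a bounded number of local Hessians per step. The cost of a Newton projection onto a smooth hypersurface is unavoidable. Up to a constant factor, the same cost suffices for all analytic singularities and any number of modes.

These are complexity results in exact real arithmetic. The constant $c$ is not explicit, depends on $U$ and $d$, and may be extremely small, so we do not recommend the algorithm for practical use. Unbounded sets of minimizers, such as the full affine subspaces in \cite{RS}, are not covered. The lower bound does not apply to methods that first learn a global surrogate of $U$ with a larger offline budget.

\medskip
\textbf{Outline~}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:kernels} defines the cost model and the algorithm. The robustness result is proved in Section~\ref{sec:upper} and the optimality result in Section~\ref{sec:lower}. The appendix contains the resolution theorem.

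\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge3$ is an integer, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, and $u^a:=\prod_iu_i^{a_i}$. A measure and its Lebesgue density share one symbol. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the data $y$ below.

\begin{assum}\label{assum}
The state space $S=\{x\in\R^d:\ell_i(x)\ge0\text{ for all }i\}$ has nonempty interior, where the $\ell_i$ are finitely many nonconstant affine functions with rational coefficients. The case $S=\R^d$ is included. The density $\pi_0$ vanishes outside $S$, and is bounded above and away from zero on bounded subsets of $S$. Moreover, one of the following holds.
\begin{enumerate}
\item[(F)] \emph{Fixed potential.} The Borel function $U\colon\R^d\to\R$ is real analytic near $S$, the number $U_\star:=\inf_SU$ is finite, and $B:=\{x\in S:U(x)\le U_\star+\eta\}$ is bounded for some $\eta>0$.
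\item[(N)] \emph{Noisy data.} The Borel map $F\colon\R^d\to\R^{d_y}$ is real analytic near $S$, we have $y^\dagger\in F(S)$, and $B:=\{x\in S:\|F(x)-y^\dagger\|\le\eta\}$ is bounded for some $\eta>0$. The potential is $U=\frac12\|y-F\|^2$, where $y$ may depend on $n$ and satisfies $\|y-y^\dagger\|\le Rn^{-1/2}$ for a fixed $R$.
\end{enumerate}
\end{assum}

Case (N) describes observations $y=F(x^\dagger)+n^{-1/2}\zeta$ with $\|\zeta\|\le R$, for any ground truth $x^\dagger\in S$, singular or not. The \emph{oracle} is $G:=U$ in case (F) and $G:=F$ in case (N). An algorithm receives $n$, and $y$ in case (N). It does not know $U_\star$, $y^\dagger$ or $R$.

\paragraph{Metropolis--Hastings algorithms}
An independence sampler with proposal density $q$ accepts a move from $x$ to $x'\sim q$ with probability $1\wedge\frac{\pi_n(x')q(x)}{\pi_n(x)q(x')}$. If $\pi_n\le Cq$, it is uniformly ergodic at a rate depending only on $C$ \cite{MT}. We will obtain such a bound outside a set of very small volume, and deal with that set by a random shift.

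\paragraph{Measures for performance}
For a $\pi$-invariant kernel $K$ let $X\sim\pi$ and $Y\sim K(X,\cdot)$. The spectral gap and the normalized squared jump distance in the first coordinate are
\[
\gap_\pi(K):=1-\sup_{0\ne f\in L^2_\pi}\frac{\|Kf-\pi(f)\|_{L^2_\pi}}{\|f\|_{L^2_\pi}},\qquad
\bar\rho(K):=\frac{\E(X_1-Y_1)^2}{\Var(X_1)}.
\]
For centered $f$ we have $\E(f(X)-f(Y))^2=2\langle f,f-Kf\rangle_\pi\ge2\,\gap_\pi(K)\,\pi(f^2)$. Hence
\begin{equation}\label{eq:gaprho}
\gap_\pi(K)\le\tfrac12\bar\rho(K).
\end{equation}
If $K(x,\cdot)\ge c\pi$ for all $x$ with $c\in(0,1)$, then $K=c\pi+(1-c)K'$ with a $\pi$-invariant kernel $K'$, and so
\begin{equation}\label{eq:doeblin}
\gap_\pi(K)\ge c,\qquad \sup_x d_{\rm TV}(K^t(x,\cdot),\pi)\le(1-c)^t\quad(t\in\N).
\end{equation}
As in \cite{RS}, a family $(K_n)$ has a \emph{robust spectral gap} if $\liminf_{n\to\infty}\gap_{\pi_n}(K_n)>0$.

\section{Concepts and Kernels for the Cost of Robustness}\label{sec:kernels}

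\subsection{Notions of Cost}

For the upper bound we count every operation. One unit is charged for an arithmetic operation, a comparison, an evaluation of $\exp$, $\log$, $\pi_0$ or $G$, and a draw from $\pi_0$ or from $\mathrm{Unif}[0,1]$.

\begin{defi}\label{def:routine}
A \emph{routine} is a finite program without loops that acts on real inputs by rational constants, the four arithmetic operations (with $t/0:=0$), branching on signs, and calls of $G$. A \emph{refinement} consists of a routine $\mathsf R$, a rational vector $z_0$ and a rational $\varepsilon_0\in(0,\frac12]$. On input $x$ it generates
\[
z_{k+1}:=\mathsf R(x,z_k,\varepsilon_k),\qquad\varepsilon_{k+1}:=\varepsilon_k^2,
\]
and we write $h^{[k]}(x)$ for the first coordinate of $z_k$.
\end{defi}

The descriptions of refinements form a countable list that does not depend on $G$. Whether or not the iteration converges, $h^{[k]}$ is a Borel function which can be evaluated at cost $O(k)$. We always stop at
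\begin{equation}\label{eq:kn}
k_n:=\lceil2\log_2\log_2n\rceil,\qquad\text{so that}\quad2^{-2^{k_n}}\le n^{-\log_2n}.
\end{equation}

For the lower bound we allow a much larger class of algorithms and count only evaluations.

\begin{defi}\label{def:local}
A \emph{query of order $r$} at $z\in\R^d$ returns all derivatives of $G$ at $z$ of orders $0,\dots,r$. A \emph{sampler of order $r$} works as follows for each $n$. In an offline phase it makes $M_n$ queries, each chosen deterministically from the earlier answers. A transition receives the current state, the offline answers and an independent random seed. It makes a possibly random number $N$ of adaptive queries and returns the next state. All choices are Borel measurable and otherwise arbitrary. We write $\bar N_n$ for the mean of $N$ when the current state has law $\pi_n$.
\end{defi}

\subsection{Flow-based Proposals}

The Laplace approximation is the image of a fixed distribution under an affine map. We replace the affine map by a composition of \emph{layers} of four types:
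\begin{enumerate}
\item an invertible linear map with rational entries;
\item a \emph{shear} $x_i\mapsto x_i+h(y,x_{-i})$, where $x_{-i}$ omits the $i$th coordinate and $y$ is absent in case (F);
\item a \emph{product} $x_i\mapsto x_ix_j$ with $j\ne i$;
\item a \emph{power} $x_i\mapsto\pm x_i^k$ with a fixed sign and an integer $k\ge2$.
\end{enumerate}
The last three types leave the other coordinates unchanged. The Jacobian determinants $\Jac$ of the four types are a nonzero constant, $1$, $x_j$ and $\pm kx_i^{k-1}$. If a random vector has density $\varrho$, then its image under a layer $\psi$ has density
\begin{equation}\label{eq:push}
x\mapsto\sum_{w:\ \psi(w)=x,\ \Jac\psi(w)\ne0}\frac{\varrho(w)}{|\Jac\psi(w)|}.
\end{equation}
The sum has at most two terms, and they are explicit. For a shear, \eqref{eq:push} holds for \emph{every} Borel function $h$ by Fubini's theorem. Thus errors in $h$ do not affect the exactness of the MH correction.

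A \emph{base distribution} is specified by $a\in\N_0^d$, a nonempty set $I\subseteq\{i:a_i>0\}$ and a rational $\theta>0$. Let $i_0:=\min I$. Draw independently exponential variables $t_i$ with rate $\theta$ for $i\notin I$ and rate $\theta/\log n$ for $i\in I\setminus\{i_0\}$, and a variable $s$ with density $\frac\theta2e^{-\theta|s|}$. Define $t_{i_0}$ by $a\cdot t=\log n-s$, and put $u_i:=\pm e^{-t_i}$ with independent fair signs. Then $n|u^a|=e^s$, and $u$ has density
\begin{equation}\label{eq:beta}
\beta_n(u)=\frac{a_{i_0}\theta^d(\log n)^{1-\#I}}{2^{d+1}\prod_i|u_i|}\exp\Big(-\theta|s|-\frac\theta{\log n}\sum_{i\in I\setminus\{i_0\}}t_i-\theta\sum_{i\notin I}t_i\Big)
\end{equation}
where all $u_i\ne0$ and $|u_i|\le1$ for $i\neq i_0$. Elsewhere $\beta_n=0$.

\begin{defi}
A \emph{flow} consists of a base distribution and a finite sequence of layers, each shear being specified by a refinement. At level $n$ the shears use $h=h^{[k_n]}$, and the density of the flow is obtained from $\beta_n$ by applying \eqref{eq:push} to each layer. A \emph{scheme} $\Sigma$ is a nonempty finite list of flows. Its density $q_n$ is the average of their densities.
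\end{defi}

A scheme is a finite string of symbols and does not depend on $n$. Let $V_n:=[-\frac1n,\frac1n]^d$ and
\[
H_n(x,\xi):=\frac{\pi_0(x)+q_n(x+\xi)}{2\pi_n(x)},\qquad x\in S,\ \xi\in V_n.
\]

\begin{alg}[Kernel $K_n^\Sigma$]\label{alg:scheme}
From the state $x\in S$:
\begin{enumerate}
\item Draw $\xi,\xi'$ independently and uniformly from $V_n$.
\item With probability $\frac12$ draw $x'\sim\pi_0$. Otherwise draw $w\sim q_n$ and set $x':=w-\xi'$.
\item If $\pi_0(x')>0$, move to $x'$ with probability $1\wedge H_n(x,\xi)/H_n(x',\xi')$. In all other cases stay at $x$.
\end{enumerate}
\end{alg}

The constant $Z_n$ cancels in the ratio. Given $\xi'$, the proposal has density $\pi_n(x')H_n(x',\xi')$ on $S$. Hence the accepted moves have density
\begin{equation}\label{eq:accepted}
x'\mapsto\pi_n(x')\,\E\big[H_n(x,\xi)\wedge H_n(x',\xi')\big].
\end{equation}
The expectation is symmetric in $x$ and $x'$, so $K_n^\Sigma$ is $\pi_n$-reversible for every scheme. One step costs at most $C_\Sigma k_n$, with an integer $C_\Sigma$ that can be computed from the description of $\Sigma$.

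Now fix a program that prints all schemes one after another and idles for $C_\Sigma$ steps before printing $\Sigma$. Let $\Sigma_j$ be the last scheme completely printed after $j$ steps, or a default scheme if there is none.

\begin{alg}[Universal kernel $K_n$]\label{alg:univ}
Draw $j\in\N$ with probability $2^{-j}$, compute $\Sigma_j$, and perform one step of Algorithm~\ref{alg:scheme} with this scheme.
\end{alg}

Thus $K_n=\sum_j2^{-j}K_n^{\Sigma_j}$ is $\pi_n$-reversible, and every scheme has positive weight. Given $j$, a step costs at most $Cjk_n$. Its expected cost is therefore at most $C\log\log n$, with $C$ depending only on the dimensions.

\begin{exam}
Let $d=2$ and $U=\frac12F^2$. Near a zero of $F$ with $\partial_2F\ne0$ the minimizers form a graph $x_2=h(x_1)$. The shear with this $h$ turns $U$ into $u_2^2$ times a positive function. The refinement is Newton's method, and the base distribution with $a=(0,2)$ makes $u_2$ of order $n^{-1/2}$.

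If instead $F=x_2^2-x_1^2+O(|x|^3)$, two branches cross at the origin. The product $x_2\mapsto x_1x_2$ separates them. After a shear onto one branch, $U$ is comparable to $u_1^4u_2^2$ and the Jacobian is $u_1$. Here one takes $a=(4,2)$ and $I=\{1,2\}$. This spreads the proposal, like the posterior, over about $\log n$ dyadic distances from the crossing.
\end{exam}

\section{Concentration Robustness of Flow-based Proposals}\label{sec:upper}

We first treat targets whose potential and volume element are monomials. We then reduce the general case to finitely many of these.

\subsection{The case of monomial targets}

Let $a,b\in\N_0^d$ with $a\ne0$, and define
\[
\lambda:=\min_{i:\,a_i>0}\frac{b_i+1}{a_i},\qquad\mu_i:=b_i+1-\lambda a_i,\qquad I:=\{i:\mu_i=0\},\qquad z_n:=n^{-\lambda}(\log n)^{\#I-1}.
\]
It is well known that $z_n$ is the order of the normalizing constant of such a target \cite{Watanabe,BPP}. We also need a pointwise bound.

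\begin{propo}\label{propo:monomial}
Let $\beta_n$ be the base density with parameters $a,I,\theta$, where $\theta\le\lambda/2$ and $\theta\le\mu_i$ for $i\notin I$. Fix $\kappa>0$.
\begin{enumerate}
\item For all $u\in[-1,1]^d$ without zero coordinates, $|u^b|e^{-\kappa n|u^a|}\le Cz_n\beta_n(u)$.
\item Let $D'\subseteq[-1,1]^d$ be a box of positive volume whose $i$th side has $0$ as an endpoint whenever $a_i>0$. Then $\int_{D'}|u^b|e^{-\kappa n|u^a|}\,\dd u\ge cz_n$ for all large $n$.
\end{enumerate}
\end{propo}

\begin{proof}
With $t_i=-\log|u_i|\ge0$ and $s=\log n-a\cdot t$ we have
\begin{equation}\label{eq:logcoord}
|u^b|e^{-\kappa n|u^a|}\prod_i|u_i|=n^{-\lambda}\exp\Big(\lambda s-\kappa e^s-\sum_{i\notin I}\mu_it_i\Big).
\end{equation}
Since $\sum_{i\in I}t_i\le a\cdot t\le(1+|s|)\log n$, formula \eqref{eq:beta} gives
\[
z_n\beta_n(u)\prod_i|u_i|\ge c\,n^{-\lambda}\exp\Big(-2\theta|s|-\theta\sum_{i\notin I}t_i\Big).
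\]
The first statement follows because $\lambda s-\kappa e^s\le C-\lambda|s|$.

For the second, choose $t_\star$ such that for $i\in I$ the $i$th side of $D'$ is longer than $e^{-t_\star}$. For $i\notin I$ restrict $u_i$ to a compact subinterval of its side not containing $0$. For $i\in I\setminus\{i_0\}$ restrict $t_i$ to $[t_\star,t_\star+\log n/(2\sum_ja_j)]$, and restrict $s$ to $[0,1]$. Then $a_{i_0}t_{i_0}\ge\frac12\log n-C$, so for large $n$ this region corresponds to a subset of $D'$. Its volume in the variables $t$ is at least $c(\log n)^{\#I-1}$. On it, the integrand in these variables is \eqref{eq:logcoord}, which is at least $cn^{-\lambda}$.
\end{proof}

\subsection{Extension to analytic posteriors}

In case (F) we subtract $U_\star$ from $U$ in all estimates, which changes neither $\pi_n$ nor the oracle. Then in both cases $U\ge0$ on $S$, and $nU\le C$ at some point of $B$. By convexity, $S$ contains all contractions of a fixed cube towards any of its points. Also, $U$ is Lipschitz on bounded subsets of $S$, uniformly in the admissible $y$. Hence, for $x\in B$,
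\begin{equation}\label{eq:local}
\vol(S\cap(x+V_n))\ge c\vol(V_n),\qquad\pi_n(x)\le C\pi_n(x')\quad\text{for }x'\in S\cap(x+V_n).
\end{equation}
The same facts give $Z_n\ge cn^{-d}$. Since $nU\ge cn-C$ on $S\setminus B$, we obtain
\begin{equation}\label{eq:crude}
\pi_n\le Cn^de^{-nU}\pi_0\le Cn^d\pi_0\quad\text{on }S,\qquad\pi_n\le C\pi_0\quad\text{on }S\setminus B.
\end{equation}

\subsubsection{Resolution by computable charts}

In case (F) let $W:=U$, normalized as above, and let $\tau$ be the empty vector. In case (N) we compare $U$ with
\[
W(\tau,x):=\tfrac12\|\gamma(\tau)-F(x)\|^2 .
\]
Here $\tau$ is a subvector of $y$, $\tau^\dagger$ is the corresponding subvector of $y^\dagger$, and $\gamma$ is analytic near $\tau^\dagger$ with $\gamma(\tau^\dagger)=y^\dagger$. For large $n$ we then have $\|y-\gamma(\tau)\|\le Cn^{-1/2}$. Therefore, in both cases,
\begin{equation}\label{eq:UW}
\tfrac12nW-C\le nU\le2nW+C\qquad\text{on }S.
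\end{equation}
The appendix provides the following.

\begin{theo}[Appendix~\ref{sec:app}]\label{theo:charts}
Let Assumption~\ref{assum} hold and let $G$ be nonconstant on $S$. For a suitable choice of $\tau$ and $\gamma$ there are a closed ball $T$ around $\tau^\dagger$ and finitely many pairs $(\varphi,D)$ with the following properties. Each $D\subseteq[-\frac12,\frac12]^d$ is a closed cube whose sides are either centered at $0$ or do not contain $0$. Each $\varphi(\tau,\cdot)$ is a composition of layers, whose shear functions depend on $y$ only through $\tau$. Moreover:
\begin{enumerate}
\item For every $\tau\in T$, the sets $\varphi(\tau,D)$ cover $B$.
\item Each of $W\circ\varphi$, $\Jac\varphi$ and $\ell_i\circ\varphi$ is the product of a monomial in $u$ and an analytic function without zeros on $T\times D$. The monomials involve only coordinates whose side of $D$ is centered at $0$.
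\item Each shear function $h$ of $\varphi$ has a refinement such that $h$ is analytic and $|h^{[k]}-h|\le2^{-2^k}$ for all $k$ on a fixed neighborhood of the set of its arguments arising from $T\times D$.
\end{enumerate}
\end{theo}

\subsubsection{Main result}

\begin{theo}[Concentration robustness for analytic targets]\label{theo:main}
Let Assumption~\ref{assum} hold. There is $c>0$ such that the kernels of Algorithm~\ref{alg:univ} satisfy $K_n(x,\cdot)\ge c\pi_n$ for all $x\in S$, all $n\ge3$ and all admissible $y$. In particular,
\[
\gap_{\pi_n}(K_n)\ge c,\qquad\sup_{x\in S}d_{\rm TV}(K_n^t(x,\cdot),\pi_n)\le(1-c)^t\quad(t\in\N),
\]
while one step has expected cost $O(\log\log n)$. The same bounds hold for Algorithm~\ref{alg:scheme} with one suitable scheme, whose cost is $O(\log\log n)$ in every step.
\end{theo}

\begin{proof}
Proposition~\ref{propo:dom} below provides a scheme $\Sigma$ and, for large $n$, sets $E_n\subseteq B$ with
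\begin{equation}\label{eq:dom}
\vol(E_n)\le Cn^{-2d},\qquad\pi_n\le C(\pi_0+q_n)\quad\text{on }S\setminus E_n.
\end{equation}
We claim that there are $c_1,c_2>0$ such that, for $\xi$ uniform on $V_n$,
\begin{equation}\label{eq:H}
\PP\big(H_n(x,\xi)\ge c_1\big)\ge c_2\qquad\text{for all }x\in S,\ n\ge3.
\end{equation}
If $x\notin B$, or if $n$ is below any fixed bound, this follows from \eqref{eq:crude}. So let $x\in B$ and let $n$ be large. Since $\vol(E_n)/\vol(V_n)\to0$, the first part of \eqref{eq:local} shows that $x+\xi\in S\setminus E_n$ with probability at least some $c_2>0$. On this event,
\[
\pi_n(x)\le C\pi_n(x+\xi)\le C\big(\pi_0(x+\xi)+q_n(x+\xi)\big)\le C\big(\pi_0(x)+q_n(x+\xi)\big),
\]
which proves \eqref{eq:H}.

As $\xi$ and $\xi'$ are independent, \eqref{eq:accepted} yields $K_n^\Sigma(x,\cdot)\ge c_1c_2^2\,\pi_n$. Finally, $\Sigma=\Sigma_j$ for some $j$ independent of $n$, and $K_n\ge2^{-j}K_n^\Sigma$. The remaining bounds follow from \eqref{eq:doeblin}.
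\end{proof}

\begin{rem}[Normalizing constants]
By \eqref{eq:dom} and \eqref{eq:crude},
\[
\int_S\frac{\pi_n^2}{\pi_0+q_n}\,\dd x\le C+Cn^{2d}\pi_0(E_n)\le C.
\]
Thus importance sampling from $(\pi_0+q_n)/2$, with the scheme from the proof, estimates $Z_n$ without bias and with a relative variance that is bounded in $n$.
\end{rem}

\subsubsection{Auxiliary Results}

\paragraph{Stability of the charts.}
For a pair $(\varphi,D)$ from Theorem~\ref{theo:charts}, let $\varphi_n$ be the composition obtained by replacing every shear function $h$ by $h^{[k_n]}$. Let $\Jac\varphi_n(u)$ be the product of the Jacobians of its layers along the path of $u$.

\begin{lem}\label{lem:stab}
For all large $n$, all $\tau\in T$ and all $u\in D$ with $\min_i|u_i|\ge n^{-2d}$, there is $\hat u$ such that
\[
\varphi_n(\tau,\hat u)=\varphi(\tau,u),\qquad|\hat u_i-u_i|\le\tfrac12|u_i|\ \text{ for all }i,\qquad0<|\Jac\varphi_n(\hat u)|\le2|\Jac\varphi(u)|.
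\]
\end{lem}

\begin{proof}
Write $\varphi=\psi_1\circ\dots\circ\psi_L$, and put $x^L:=u$ and $x^{l-1}:=\psi_l(x^l)$. Below, $A_1,A_2,A_3$ do not depend on $n$, $\tau$ or $u$. The numbers $|\Jac\psi_l(x^l)|$ are bounded above. By Theorem~\ref{theo:charts}(2), their product is at least a constant times a fixed power of $1/n$. Hence each of them is at least $n^{-A_1}$.

In particular, the coordinate by which one divides when inverting a product layer is at least a fixed power of $1/n$ in modulus. The same holds for the coordinate whose root is taken when inverting a power layer. So every $\psi_l$ has an inverse branch which is defined on the ball of radius $n^{-A_2}$ around $x^{l-1}$, maps $x^{l-1}$ to $x^l$, and has Lipschitz constant at most $n^{A_2}$. On this ball, the inverse of a computed shear differs from that of the exact shear by at most $n^{-\log_2n}$, by Theorem~\ref{theo:charts}(3) and \eqref{eq:kn}.

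Start from $\hat x^0:=x^0$ and apply these branches in turn, using the computed shears. By induction on $l\le L$, the resulting points $\hat x^l$ are defined for large $n$ and satisfy $|\hat x^l-x^l|\le n^{A_3-\log_2n}$. This bound is eventually smaller than every fixed power of $1/n$. Thus $\Jac\psi_l(\hat x^l)/\Jac\psi_l(x^l)\to1$ uniformly, and $\hat u:=\hat x^L$ has the required properties.
\end{proof}

\paragraph{Domination of the posterior.}

\begin{propo}\label{propo:dom}
Under Assumption~\ref{assum} there is a scheme such that, for all large $n$ and all admissible $y$, \eqref{eq:dom} holds with a Borel set $E_n\subseteq B$.
\end{propo}

\begin{proof}
If $G$ is constant on $S$, then $\pi_n=\pi_0$ and any scheme works. Otherwise take the pairs of Theorem~\ref{theo:charts}, and let $n$ be so large that $\tau\in T$. Put
\[
E_n:=B\cap\bigcup_{(\varphi,D)}\varphi\big(\tau,\{u\in D:\min\nolimits_i|u_i|\le n^{-2d}\}\big).
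\]
The maps $\varphi(\tau,\cdot)$ are uniformly Lipschitz on $D$, so $\vol(E_n)\le Cn^{-2d}$.

For a pair $(\varphi,D)$ let $u^a$ and $u^b$ be the monomials of $W\circ\varphi$ and $\Jac\varphi$. Call a nonempty intersection $D'$ of $D$ with an open orthant a \emph{piece}. Each $\ell_i\circ\varphi$ has a constant nonzero sign on $T\times D'$. So a piece is mapped either into $S$ for all $\tau\in T$, or into its complement for all $\tau\in T$. Keep the pairs that have $a\ne0$ and at least one piece mapped into $S$. The scheme consists of the corresponding maps $\varphi_n$ with the base distributions of Proposition~\ref{propo:monomial}, and one arbitrary further flow so that it is nonempty.

Consider a kept pair and a piece $D'$ mapped into $S$. If $\varphi$ has $L$ layers, it is at most $2^L$-to-one on $D'$. By \eqref{eq:UW}, a change of variables and Proposition~\ref{propo:monomial}(2),
\begin{equation}\label{eq:Zlow}
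Z_n\ge c\int_{\varphi(\tau,D')}e^{-2nW}\,\dd x\ge c\int_{D'}|u^b|e^{-Cn|u^a|}\,\dd u\ge cz_n.
\end{equation}

By \eqref{eq:crude} it remains to consider $x\in B\setminus E_n$. Then $x=\varphi(\tau,u)$ for some pair and some $u\in D$ with $\min_i|u_i|>n^{-2d}$, and the piece containing $u$ is mapped into $S$. If $a=0$, then $W(\tau,x)\ge c$, so \eqref{eq:UW} and \eqref{eq:crude} give $\pi_n(x)\le C\pi_0(x)$.

If $a\ne0$, the pair was kept. Take $\hat u\in[-1,1]^d$ from Lemma~\ref{lem:stab}. There is $\kappa>0$, depending only on the pair, with $\kappa|\hat u^a|\le\frac12W(\tau,x)$. We retain only the preimage $\hat u$ in \eqref{eq:push}, and then use Proposition~\ref{propo:monomial}(1), \eqref{eq:Zlow} and \eqref{eq:UW}:
\[
q_n(x)\ge c\,\frac{\beta_n(\hat u)}{|u^b|}\ge c\,\frac{|\hat u^b|\,e^{-\kappa n|\hat u^a|}}{|u^b|\,z_n}\ge c\,\frac{e^{-nW(\tau,x)/2}}{Z_n}\ge c\,\pi_n(x).\qedhere
\]
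\end{proof}

\section{Optimality of the Cost}\label{sec:lower}

\subsection{Main result}

Let $d\ge2$, let $\pi_0$ be uniform on $S=[-1,1]^d$, and let $U=\frac12F^2$ with oracle $G=F$. Queries of $F$ determine those of $U$. We take $F$ from the set $\mathcal F$ of real entire functions with
\[
|F(x)-x_d|\le\tfrac14,\qquad|\partial_i(F(x)-x_d)|\le\tfrac14\quad(i=1,\dots,d),\qquad x\in[-2,2]^d.
\]
Assumption~\ref{assum} holds, and the minimizers form a smooth graph over $[-1,1]^{d-1}$. ``Almost every'' refers to the law of the random entire function
\begin{equation}\label{eq:GAF}
F(x)=\sum_{\alpha\in\N_0^d}\zeta_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},\qquad\zeta_\alpha\sim\mathrm N(0,1)\text{ independent}.
\end{equation}
The event $F\in\mathcal F$ has positive probability. Indeed, a far tail of the series is small in $C^1([-2,2]^d)$ with probability at least $\frac12$. Independently, the other finitely many coefficients are close to those of $x_d$ with positive probability.

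For $F\in\mathcal F$, each line of $S$ in direction $x_d$ contains exactly one zero. It satisfies $|x_d|\le\frac14$, and $\frac34\le\partial_dF\le\frac54$. So the integral of $e^{-nF^2/2}$ over such a line lies between $cn^{-1/2}$ and $Cn^{-1/2}$. Hence, with constants depending only on $d$,
\begin{equation}\label{eq:Fbasic}
Z_n\ge cn^{-1/2},\qquad\pi_n(|F|\ge n^{-1/4})\le C/n,
\end{equation}
and the first marginal of $\pi_n$ has a density between $c$ and $C$ on $[-1,1]$.

\begin{theo}[Necessary cost of robustness]\label{theo:lower}
Fix a sampler of order $r$ with kernels $K_n$. For almost every $F\in\mathcal F$ for which each $K_n$ is $\pi_n$-invariant, the following holds for all sufficiently large $n\in\{2^k:k\in\N\}$.
\begin{enumerate}
\item If $M_n\le(\log n)^{1-\vartheta}$ for a fixed $\vartheta\in(0,1)$, then, with $C=C(d,r,\vartheta)$,
\[
\gap_{\pi_n}(K_n)\le\bar\rho(K_n)\le C\,\frac{1+\bar N_n}{\log\log n}.
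\]
\item If $M_n$ and $N$ never exceed a constant $Q$, then $\gap_{\pi_n}(K_n)\le\bar\rho(K_n)\le n^{-c_0}$ with $c_0=c_0(r,Q)>0$.
\end{enumerate}
\end{theo}

\begin{proof}
Write $M=M_n$ and $\kappa:=2r+3$. For an integer $Q\ge0$ put
\begin{equation}\label{eq:delta}
\delta:=n^{-1/(4(M+1)\kappa^{Q+1})},\qquad\varepsilon_j:=\delta^{(M+1)\kappa^j},\qquad\Delta:=(r+1)(M+Q+1),
\end{equation}
so that $\varepsilon_{Q+1}=n^{-1/4}$. Our choices of $Q$ will satisfy $\delta\le1/(8d\Delta)$ for large $n$.

Consider one transition from $X\sim\pi_n$ to $Y$. Let $x^1,x^2,\dots$ be its query points, followed by $Y$, followed by infinitely many copies of $X$. Let $A$ be the union of $\{X\}$, the offline query points and $\R^d\setminus(-2,2)^d$. Call $x^j$ \emph{remote} if $\dist(x^j,A)\ge j\delta$. Call it a \emph{hit} if, in addition, $|F(x^j)|<\varepsilon_j$. For given $F$, let $p_n(F)$ be the probability of a hit among $x^1,\dots,x^{Q+1}$. Lemma~\ref{lem:hit} below shows that
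\begin{equation}\label{eq:hit}
\E[\mathbf 1_{\mathcal F}(F)\,p_n(F)]\le C(Q+1)\delta.
\end{equation}

Fix $F\in\mathcal F$ for which $K_n$ is $\pi_n$-invariant, so that $Y\sim\pi_n$. Suppose that $N\le Q$ and that there is no hit. Then either $|F(Y)|\ge n^{-1/4}$ or $Y$ is not remote. In the latter case $Y$ lies within $(Q+1)\delta$ of $X$ or of an offline point, because $Y\in S$ and $(Q+1)\delta\le1$. Using \eqref{eq:Fbasic}, the bounds on the first marginal and $\delta\ge1/n$, we get
\begin{equation}\label{eq:rhobound}
\bar\rho(K_n)\le C\big(\PP(N>Q\mid F)+p_n(F)+(M+1)(Q+1)\delta\big).
\end{equation}

For the first statement choose $Q+1:=\lfloor\vartheta\log\log n/(2\log\kappa)\rfloor$. Then $\delta\le\exp(-\frac18(\log n)^{\vartheta/2})$, which decays faster than every power of $1/\log n$. By \eqref{eq:hit}, the sum of $p_n(F)\log n$ over large $n=2^k$ is finite for almost every $F\in\mathcal F$. So the last two terms in \eqref{eq:rhobound} are eventually at most $1/\log n$. The first is at most $\bar N_n/(Q+1)$ by Markov's inequality.

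For the second statement we may assume $M=Q$. Then $\delta=n^{-3c_0}$ for some $c_0=c_0(r,Q)>0$, and the first term in \eqref{eq:rhobound} vanishes. By \eqref{eq:hit}, the sum of $n^{2c_0}p_n(F)$ over $n=2^k$ is finite for almost every $F\in\mathcal F$. Hence $\bar\rho(K_n)=O(n^{-2c_0})$. In both cases \eqref{eq:gaprho} completes the proof.
\end{proof}

\begin{rem}
Countably many exceptional sets can be discarded together. Thus, for almost every $F\in\mathcal F$, the theorem holds at once for all samplers given by finite programs with rational constants, including programs written for this particular $F$. For such an $F$, Theorems~\ref{theo:main} and~\ref{theo:lower} show that the least cost of a robust spectral gap has exact order $\log\log n$ along $n=2^k$. A randomized offline phase is covered by conditioning on its seed.
\end{rem}

\subsection{Auxiliary Results}

\begin{lem}\label{lem:var}
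Let $F$ be as in \eqref{eq:GAF} and $x\in[-2,2]^d$. Let $z^1,\dots,z^l\in\R^d$ satisfy $|x-z^j|\ge\delta_j$ with $\delta_j\in(0,1]$, and let $\Delta\ge l(r+1)$. Given the answers to queries of order $r$ at $z^1,\dots,z^l$, the value $F(x)$ is Gaussian with standard deviation at least
\[
\prod_{j=1}^l\Big(\frac{\delta_j}{4\sqrt\Delta}\Big)^{r+1}.
\]
\end{lem}

\begin{proof}
For each $j$ choose $i$ with $|x_i-z^j_i|\ge\delta_j$, and put $L_j(w):=1+(w_i-x_i)/(x_i-z_i^j)$. This affine function vanishes at $z^j$ and equals $1$ at $x$. The moduli of its coefficients sum to at most $4/\delta_j$. The polynomial $P:=\prod_jL_j^{r+1}=\sum_\alpha P_\alpha w^\alpha$ therefore has $P(x)=1$, and all its queried derivatives vanish. The vector $v:=(\sqrt{\alpha!}\,P_\alpha)_\alpha$ satisfies
\[
\|v\|\le\sqrt{(l(r+1))!}\,\sum_\alpha|P_\alpha|\le\prod_j(4\sqrt\Delta/\delta_j)^{r+1}.
\]
Split off the component of $(\zeta_\alpha)$ in direction $v$. This gives $F=\chi P/\|v\|+F^\perp$ with a standard normal $\chi$ independent of $F^\perp$. The answers depend only on $F^\perp$, so the conditional variance of $F(x)$ is at least $\|v\|^{-2}$.
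\end{proof}

\begin{lem}\label{lem:hit}
With the notation \eqref{eq:delta}, the bound \eqref{eq:hit} holds whenever $\delta\le1/(8d\Delta)$.
\end{lem}

\begin{proof}
First fix the initial state $x\in S$ and the seed, and let $F$ have the law \eqref{eq:GAF}. Let $\mathcal G_j$ be the $\sigma$-algebra generated by the offline answers and the derivatives of $F$ up to order $r$ at $x,x^1,\dots,x^j$. Then $x^j$ is $\mathcal G_{j-1}$-measurable. Since each query point is a function of earlier answers, the conditional law of $F$ given $\mathcal G_{j-1}$ is the Gaussian law obtained by treating the query points as fixed \cite[Chapter~6]{TWW}.

Suppose that $F\in\mathcal F$ and that the first hit is $x^j$, and let $1\le i<j$. If $x^i$ is not remote, then $|x^j-x^i|\ge j\delta-i\delta\ge\varepsilon_i$. If $x^i$ is remote, then $|F(x^i)|\ge\varepsilon_i\ge2\varepsilon_j$. Since $F$ is $d$-Lipschitz on $[-2,2]^d$, this gives $|x^j-x^i|\ge\varepsilon_i/(2d)$. Hence the event
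\[
\Omega_j:=\{x^j\text{ is remote, and }|x^j-x^i|\ge\varepsilon_i/(2d)\text{ for }1\le i<j\}\in\mathcal G_{j-1}
\]
occurs. On $\Omega_j$, with $j\le Q+1$, Lemma~\ref{lem:var} bounds the conditional standard deviation of $F(x^j)$ from below by
\[
\Big(\frac\delta{4\sqrt\Delta}\Big)^{(r+1)(M+1)}\prod_{i=1}^{j-1}\Big(\frac{\varepsilon_i}{8d\sqrt\Delta}\Big)^{r+1}\ge\prod_{i=0}^{j-1}\varepsilon_i^{2(r+1)}=\prod_{i=0}^{j-1}\frac{\varepsilon_{i+1}}{\varepsilon_i}=\frac{\varepsilon_j}{\varepsilon_0}.
\]
A Gaussian variable with standard deviation $\sigma$ has modulus below $\varepsilon$ with probability at most $\varepsilon/\sigma$. Therefore
\[
\PP(F\in\mathcal F\text{ and there is a hit}\mid\mathcal G_0)\le\sum_{j=1}^{Q+1}\PP\big(\Omega_j\cap\{|F(x^j)|<\varepsilon_j\}\mid\mathcal G_0\big)\le(Q+1)\varepsilon_0\le(Q+1)\delta.
\]

It remains to account for the dependence of $X\sim\pi_n$ on $F$. The value $F(x)$ is $\mathcal G_0$-measurable and is Gaussian with variance at least one, so $\E[\sqrt n\,e^{-nF(x)^2/2}]\le1$. Averaging over the seed and using $Z_n\ge cn^{-1/2}$ on $\mathcal F$, we obtain
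\[
\E[\mathbf 1_{\mathcal F}(F)\,p_n(F)]\le C(Q+1)\delta\int_S\E\big[\sqrt n\,e^{-nF(x)^2/2}\big]\,\pi_0(\dd x)\le C(Q+1)\delta.\qedhere
\]
\end{proof}

\appendix
\section{Fast germs and their resolution}\label{sec:app}

A \emph{germ} at $p\in\R^m$ is a germ of a real analytic function. It is a \emph{unit} if it does not vanish at $p$. For $m=0$, germs are real numbers.

\begin{defi}\label{def:fast}
A germ $f$ at $p$ is \emph{fast} if there are a vector $s$ of germs with first component $f$, called a \emph{state}, and a routine $\mathsf R$ such that for all $x$ in a neighborhood of $p$ and all $\varepsilon$ in an interval $(0,\varepsilon_0]$,
\[
|z-s(x)|\le\varepsilon\quad\Longrightarrow\quad|\mathsf R(x,z,\varepsilon)-s(x)|\le\varepsilon^2.
\]
\end{defi}

A fast germ is also fast at all nearby points. We may take $\varepsilon_0\le\frac12$ rational and choose a rational $z_0$ with $|z_0-s(p)|<\varepsilon_0$. This gives a refinement with
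\begin{equation}\label{eq:refine}
|f^{[k]}-f|\le2^{-2^k}\qquad\text{for all $k$, on a fixed neighborhood of }p.
\end{equation}
The state stores all intermediate quantities, so that nested Newton iterations advance together. Restarting the inner iterations would multiply the cost by $\log\log n$ at each level of nesting.

\begin{propo}\label{propo:closure}
\begin{enumerate}
\item Rational polynomials are fast, and so are the components of $G$ wherever $G$ is analytic.
\item If $g_1,\dots,g_l$ are fast at $p$ and $f$ is fast at $g(p)$, then $f\circ g$ is fast.
\item Partial derivatives of fast germs are fast.
\item If $f=x_ig$ is fast and $g$ is analytic, then $g$ is fast.
\item If $f(x,t)$ is fast at $(p,t_0)$, with $f=0$ and $\partial_tf\ne0$ there, then the implicit function $h$ with $f(x,h(x))=0$ and $h(p)=t_0$ is fast.
\end{enumerate}
\end{propo}

\begin{proof}
The first statement holds by exact evaluation. For the others we use the following property of any state $s$.
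\begin{quote}
$(*)$ There is a routine which, from $x'$, $\varepsilon$ and an $\varepsilon$-approximation of $s(x)$, computes $s(x')$ with error at most $\varepsilon^6$, provided that $|x'-x|\le\varepsilon$, $x$ is near $p$ and $\varepsilon$ is small.
\end{quote}
Indeed, $s$ is Lipschitz, so the given vector approximates $s(x')$ within $C\varepsilon$ for some integer $C$. Four calls of $\mathsf R$ at $x'$ reduce the error to $(C\varepsilon)^{16}\le\varepsilon^6$. The routine does not need to know $x$. In each case below we reach the error $O(\varepsilon^3)$, which is at most $\varepsilon^2$ for small $\varepsilon$.

For statement 2 take the state $(s_f\circ g,s_{g_1},\dots,s_{g_l})$. Refine the $s_{g_i}(x)$ by $(*)$. This gives $\hat g$ with $|\hat g-g(x)|\le\varepsilon^6$. Then $(*)$ yields $s_f(\hat g)$, and hence $s_f(g(x))$, with error $O(\varepsilon^6)$.

For statement 3 take the state $(\partial_if,s_f)$. Use a difference quotient with step $\varepsilon^3$ and values from $(*)$.

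For statement 4 take the state $(g,s_f)$. Let $x':=x$ if $|x_i|\ge\varepsilon^3$, and otherwise obtain $x'$ by replacing $x_i$ with $\varepsilon^3$. Dividing the computed value of $f(x')$ by $x_i'$ gives $g(x')+O(\varepsilon^3)=g(x)+O(\varepsilon^3)$.

For statement 5 let $s$ be the concatenation of states of $f$ and $\partial_tf$, and take the state $(h(x),s(x,h(x)))$. Starting from the given approximation of $h(x)$, perform two Newton steps with values from $(*)$. The errors after these steps are $O(\varepsilon^2)$ and $O(\varepsilon^4)$. Finally evaluate $s$ at the new point by $(*)$.
\end{proof}

\paragraph{Fast constants and generic parameters}
Only countably many real numbers are fast. We therefore have to treat the unknown quantities $U_\star$ and $y^\dagger$ separately. Call a point $\tau^\dagger\in\R^l$ \emph{generic} if every nonzero fast germ at $\tau^\dagger$ is a unit. The point of $\R^0$ is generic. Cutting down by nonsingular equations, as in the next proof, is a standard device, cf.\ \cite{Wilkie}.

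\begin{propo}\label{propo:const}
\begin{enumerate}
\item If $f$ is fast at $p$ and $\nabla f(p)=0$, then the number $f(p)$ is fast.
\item Every $y^\dagger\in\R^{d_y}$ has a generic subvector $\tau^\dagger$ such that $y^\dagger=\gamma(\tau^\dagger)$ for a vector $\gamma$ of fast germs.
\item If $\tau^\dagger$ is generic and $f$ is a nonzero fast germ at $(\tau^\dagger,p)$, then $f(\tau^\dagger,\cdot)$ is a nonzero germ at $p$.
\end{enumerate}
\end{propo}

\begin{proof}
Let $f$ be a nonconstant fast germ at $p\in\R^m$ with $f(p)=0$ or $\nabla f(p)=0$. Let $k\ge1$ be the least positive order of a derivative that does not vanish at $p$. Then some derivative of order $k-1$ vanishes at $p$ and has nonzero gradient there. By Proposition~\ref{propo:closure}, $p$ lies on the graph of a fast function of $m-1$ of the coordinates.

We prove statement 1 by induction on $m$. If $f$ is constant, evaluate it at a nearby rational point. Otherwise restrict $f$ to the graph just found. The restriction is fast and has a critical point with the same value.

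For statement 2, a point that is not generic lies on such a graph. Delete the dependent coordinate and repeat until the remaining subvector is generic.

For statement 3, suppose that $f(\tau^\dagger,\cdot)=0$. For every rational $x$ near $p$, the germ $f(\cdot,x)$ is fast and vanishes at $\tau^\dagger$, so it is zero. By the identity theorem and the density of the rational points, $f=0$.
\end{proof}

\paragraph{Resolution of fast germs}
Fix a generic $\tau^\dagger$. From now on a germ ``at $p\in\R^m$'' is a germ in $(\tau,x)$ at $(\tau^\dagger,p)$. All maps preserve $\tau$, and we omit $\tau$ from the notation. We never translate $p$ to the origin, because its coordinates need not be fast.

A germ at $p$ is \emph{monomial} if it equals $x^a$ times a unit, where $a_i=0$ whenever $p_i\ne0$. Factors of a monomial germ are monomial, since the coordinates vanishing at $p$ are prime in the ring of germs. We also use the following fact \cite[Lemma~4.7]{BM}: if two monomial germs with exponents $a,a'$ have a difference that is zero or monomial, then $a\le a'$ or $a'\le a$ componentwise. Otherwise both exponents would be minimal in the Taylor series of the difference.

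A \emph{chart over $p$} is a composition $\varphi$ of layers on $\R^m$ together with a base point that $\varphi$ maps to $p$. Every shear function must be fast at the point where it is applied. For a fast germ $f$ at $p$, the germ
\[
\varphi^*f:=(f\circ\varphi)\,\Jac\varphi
\]
is fast at the base point, and $(\varphi\circ\psi)^*f=\psi^*\varphi^*f$. A family of charts over $p$ is a \emph{cover} if, however one chooses small neighborhoods in $(\tau,x)$ of the base points, finitely many of their images together contain a neighborhood of $(\tau^\dagger,p)$. Composing each chart of a cover with a cover of its base point gives a cover. The following families are covers:
\begin{enumerate}
\item[(C1)] a single linear layer or a single shear;
\item[(C2)] a cover of $(p_1,\dots,p_{m-1})$, extended by the identity in $x_m$;
\item[(C3)] if $p_i=0$, the two layers $x_i\mapsto\pm x_i^k$ with base point $p$;
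\item[(C4)] if $p_i=p_j=0$, the layer $x_i\mapsto x_ix_j$ with base point $p$, together with the layer $x_j\mapsto x_ix_j$ with all base points $p+\lambda\mathbf e_j$, $\lambda\in\R$.
\end{enumerate}
To see (C4), note that the first chart covers the points near $p$ with $|x_i|<\delta|x_j|$, for some $\delta>0$. The remaining points have $x_j=\lambda x_i$ with $\lambda$ in the compact interval $[-1/\delta,1/\delta]$.

Call $f$ \emph{resolvable} if there is a cover such that $\varphi^*f$ is monomial for all its charts. By composition, it suffices to find a cover for which all $\varphi^*f$ are resolvable.

\begin{theo}\label{theo:res}
Every nonzero fast germ is resolvable.
\end{theo}

\begin{proof}
We use induction on $m$. For $m=0$ the germ is a unit, since $\tau^\dagger$ is generic. Let $m\ge1$, and write $x=(x',t)$ and $p=(p',p_m)$. Let $\ord f$ be the order of vanishing of $t\mapsto f(\tau^\dagger,p',t)$ at $p_m$. By Proposition~\ref{propo:const}(3), a rational linear layer makes this order finite. It is therefore enough to prove, by a second induction on $k$ and for all $p$:
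\begin{quote}
$(\mathrm H_k)$ If $g(x')$ is nonzero and fast, and $f$ is fast with $\ord f\le k$, then $gf$ is resolvable.
\end{quote}
For $k=0$ the germ $f$ is a unit, and we resolve $g$ using (C2). Now let $\ord f=k\ge1$.

\emph{Step 1: a shear.} The equation $\partial_t^{k-1}f=0$ defines a fast function $t=h(x')$. After the corresponding shear we have $p_m=0$ and
\[
f=t^kv(x',t)+\sum_{j=0}^{k-2}c_j(x')t^j,
\]
with a unit $v$. The germs $c_j=\partial_t^jf(x',0)/j!$ are fast. If all of them are zero, resolving $g$ finishes the proof.

\emph{Step 2: monomial coefficients.} Otherwise put $b_j:=c_j^{k!/(k-j)}$ for the nonzero $c_j$. By the induction on $m$, resolve the product of $g$, all $b_j$ and all nonzero differences $b_i-b_j$, and use (C2). In each chart we absorb the Jacobian, which depends only on $x'$, into $g$. Then $g$ and the $b_j$ are monomial, and the exponents $\sigma^{(j)}$ of the $b_j$ are totally ordered. Let $\sigma$ be the least of them.

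Next apply (C3) with exponent $k!$ to every $x_i$ with $i<m$ and $p_i=0$, again absorbing the Jacobian into $g$. Now each nonzero $c_j$ is monomial with exponent $(k-j)\sigma^{(j)}$. So $g$ is monomial, $p_m=0$, and
\begin{equation}\label{eq:normal}
f=t^kv+\sum_{j=0}^{k-2}(x'^{\,\sigma})^{k-j}\,\tilde c_j(x')\,t^j,
\end{equation}
where $v$ and at least one $\tilde c_j$ are units, and $\sigma_i=0$ whenever $p_i\ne0$.

\emph{Step 3: blowing up.} We show that $gf$ is resolvable in the situation \eqref{eq:normal} by a third induction, on $\sum_i\sigma_i$. If $\sigma=0$, then $\ord f\le k-2$ and $(\mathrm H_{k-1})$ applies. Otherwise choose $i$ with $\sigma_i>0$ and apply (C4) to $x_i$ and $t$.

In the chart $x_i\mapsto x_it$, the germ $f$ becomes
\[
t^k\Big(v\circ\varphi+\sum_j(x'^{\,\sigma})^{k-j}\,t^{(\sigma_i-1)(k-j)}\,\tilde c_j\circ\varphi\Big).
\]
The bracket is a unit, because $x'^{\,\sigma}$ vanishes at $p$. The germ $g\circ\varphi$ and the Jacobian $t$ are monomial. Hence $\varphi^*(gf)$ is monomial.

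In the chart $t\mapsto x_it$ with base point $(p',\lambda)$, we have $\varphi^*(gf)=(x_i^{k+1}g)\tilde f$ with
\[
\tilde f=t^kv(x',x_it)+\sum_{j=0}^{k-2}(x'^{\,\sigma-\mathbf e_i})^{k-j}\,\tilde c_j(x')\,t^j.
\]
This germ is fast by Proposition~\ref{propo:closure}(4). If $\lambda=0$, we are in the situation \eqref{eq:normal} with a smaller $\sum_i\sigma_i$. If $\lambda\ne0$, note that $\tilde f(\tau^\dagger,p',t)$ is a polynomial of degree $k$ in $t$ without a term of degree $k-1$. Such a polynomial cannot have a $k$-fold root at $\lambda\neq0$. Thus $\ord\tilde f\le k-1$, and $(\mathrm H_{k-1})$ applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:charts}]
In case (F), the value $U_\star$ is attained in the relative interior of a face of $S$. The affine hull of that face has a rational affine parametrization, and $U_\star$ is a critical value of $G$ composed with it. So $U_\star$ is fast by Proposition~\ref{propo:const}(1), and $W=G-U_\star$ is fast. In case (N), take $\tau^\dagger$ and $\gamma$ from Proposition~\ref{propo:const}(2). In both cases $W$ is fast at $(\tau^\dagger,p)$ for every $p\in S$. It is a nonzero germ, because $G$ is analytic near the connected set $S$ and nonconstant on it.

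For each $p\in B$ apply Theorem~\ref{theo:res} to $W\prod_i\ell_i$. In every chart the factors $W\circ\varphi$, $\ell_i\circ\varphi$ and $\Jac\varphi$ are monomial. After a further layer that multiplies by a large integer, the base point lies in $(-\frac12,\frac12)^d$. Choose a cube $D$ centered at the base point and a ball around $\tau^\dagger$ so small that the conditions on $D$ and statement 2 hold, and that all shear arguments lie in the open sets on which \eqref{eq:refine} holds. This gives statement 3. By the definition of a cover and the compactness of $B$, finitely many of these charts satisfy statement 1 on a common ball $T$.
\end{proof}

\end{document}
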